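\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{\bf Global Exponential Tracking of Soft Manipulators in 3D: Moment Feedback for Feasible References with a Nondegenerate Tip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A soft manipulator driven only by internal moments is an under-actuated, nonlinear and infinite-dimensional system.
An earlier inner-outer loop design achieves exponential position tracking in the plane, provided that an implicit outer-loop equation can be solved at all times and that the closed loop has a solution.
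We remove both provisos and treat the undamped Cosserat rod in three dimensions.
We assume distributed moment actuation, full state measurement, nonzero gravity, and an axial stiffness different from the shear stiffnesses.
The reference is any smooth motion of the rod with bounded derivatives that satisfies two explicit inequalities at the free tip on regularly recurring time intervals.
Our outer loop consists of three auxiliary wave equations tuned to the shear and axial wave speeds.
For every compatible and sufficiently regular initial state, however large, we prove that the closed loop has a unique global solution.
After at most two controller switches, position and orientation converge in $H^2$ at any prescribed exponential rate, and the moments stay bounded.
For static references, an explicit time-invariant law gives exponential convergence without switching.
We also show that the tip condition cannot simply be dropped.
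\end{abstract}

\section{Introduction}
Soft manipulators deform along their whole length, which suits them to confined spaces and to contact with people.
The same property makes them hard to control.
Their state is a collection of functions, and only some of these functions are actuated.

Most controllers are therefore designed on finite-dimensional models, such as constant-curvature or finite element models; see the survey \cite{della}.
A recent example is \cite{liu}, which proves local exponential regulation for a damped, under-actuated discrete elastic rod.

Cosserat-rod models \cite{antman} keep the full partial differential equation (PDE).
Their global well-posedness in the unforced case was established in \cite{thys}.
Tracking controllers are available when both forces and moments are distributed inputs \cite{zhenglin}, and energy shaping with muscle-like inputs has been used for local asymptotic stabilization in the plane \cite{chang}.
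Boundary forces and moments stabilize the rod exponentially for small data \cite{rodriguez}.
For first-order hyperbolic systems with few internal controls, local open-loop controllability is studied in \cite{alabau}.

The closest work is that of Zheng, Han and Lin \cite{source}, who use moments alone and regard the rotation as a virtual input of the translational dynamics.
Their Theorem~1 gives exponential tracking in the plane, with the position error measured in $H^1$.
It presupposes that an implicit equation for the desired rotation is solvable at every time, that the closed loop has a regular solution, and that the reference has the same tip tangent as the actual rod.
Well-posedness and the 3D case are left open there.
We know of no later global exponential tracking result for this PDE with moment-only feedback.

In this work, we keep the architecture of \cite{source} and redesign both loops.
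We obtain well-posedness and exponential tracking in 3D, at any prescribed rate and in $H^2$, for compatible initial states of arbitrary size (Theorem~\ref{thm:track}).
For static references we also give an explicit time-invariant law (Theorem~\ref{thm:reg}).
Nothing is assumed about the closed-loop trajectory.
Instead, we require nonzero gravity, distinct axial and shear stiffnesses, and a feasible reference with a nondegenerate tip.
These hypotheses do not appear in \cite{source}, but they can be checked in advance.

The design starts from a known phenomenon: damping on the rotation of a linear beam gives exponential decay when the wave speeds coincide \cite{soufyane,noun}.
We create this coincidence inside the controller, once for each speed.
The analysis adapts the compactness-uniqueness method \cite{blr,dlz}, sidewise energy estimates \cite{zuazua}, and the separation of waves with different speeds \cite{tartar,niu}.
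We also use Gramian feedback \cite{slemrod,cheng} and the classical combination of stabilization with time reversal \cite{russell,dlz}.
The main new steps are a passivity identity for the accelerations and a nonlinear unique continuation property at the tip, valid at every amplitude.

Section~\ref{sec:model} sets out the model and the assumptions.
Section~\ref{sec:control} contains the controller, the theorems and their proofs.
Section~\ref{sec:examples} gives examples and an obstruction, and Section~\ref{sec:conclusion} concludes.

\section{Modeling and Problem Statement}
\label{sec:model}
Let $\{e_1,e_2,e_3\}$ be the standard basis of $\mathbb{R}^3$, and let $u^\wedge$ be the matrix of $v\mapsto u\times v$.
Function spaces are over $(0,\ell)$ unless stated otherwise, and $\|\cdot\|$ is the $L^2$ norm.
The letter $C$ denotes constants that may change from line to line.

The rod has centerline $p(s,t)\in\mathbb{R}^3$ and cross-section rotation $R(s,t)\in SO(3)$, where $s\in[0,\ell]$.
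The angular strain $u$ and angular velocity $w$ are defined by $R_s=Ru^\wedge$ and $R_t=Rw^\wedge$.
We normalize the mass per unit length to one.
Let $c_1,c_2>0$ be the shear wave speeds and $c_3>0$ the axial wave speed, and put
\[
D=\operatorname{diag}(c_1,c_2,c_3),\qquad K=D^2,\qquad A=RKR^T,\qquad S=A^{-1}.
\]
With undeformed linear strain $e_3$ and no force input, the 3D model of \cite{source} reads
\begin{align}
& p_{tt}=N_s+ge_3, && p_s=Re_3+SN, \label{eq:lin}\\
& (RJw)_t=M_s+p_s\times N, && M=R\big(K_2(u-\bar u)-m_c\big), \label{eq:ang}\\
& p(0,t)=0,\quad R(0,t)=I, && N(\ell,t)=M(\ell,t)=0. \label{eq:bc}
\end{align}
Here $N$ and $M$ are the internal force and moment, $J$ and $K_2$ are positive diagonal matrices, and $\bar u\in H^1$.
The only input is the moment $m_c(s,t)\in\mathbb{R}^3$.
We write $n=R^TN$.

A \emph{solution} has $p,R\in C(H^2)\cap C^1(H^1)$, with $p_{tt},R_{tt}\in L^2$ and $m_c\in H^1$ piecewise continuous in time.
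An initial state is \emph{admissible} if $p,R,w\in H^2$, $p_t\in H^1$, $N(\ell)=0$, and $p=p_t=w=0$, $R=I$ at $s=0$.
The undeformed rod at rest is admissible.

For any $\nu\in L^2$, the input
\begin{equation}\label{eq:mc}
m_c=K_2(u-\bar u)+R^T\int_s^\ell\big[R(J\nu+w\times Jw)-p_s\times N\big]
\end{equation}
enforces $M(\ell,t)=0$ and turns \eqref{eq:ang} into $w_t=\nu$.
No such cancellation is possible in \eqref{eq:lin}.

\begin{assumption}\label{as:rod}
$g\neq0$ and $c_3\notin\{c_1,c_2\}$.
\end{assumption}

The second condition holds whenever the axial stiffness exceeds the shear stiffnesses, as it does for ordinary materials.
It says that $\gamma_i:=c_3^{-2}-c_i^{-2}\neq0$ for $i=1,2$.

\begin{assumption}\label{as:feas}
The reference $(p^*,R^*)$ is smooth, with every derivative bounded on $[0,\ell]\times[0,\infty)$.
It is feasible: it satisfies \eqref{eq:lin} with a force $N^*$, and $p^*(0,t)=0$, $R^*(0,t)=I$, $N^*(\ell,t)=0$.
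\end{assumption}

A star, raised or lowered, marks quantities of the reference.
Its nominal input $m_c^*$ is \eqref{eq:mc} with $\nu=w^*_t$.
Feasibility is necessary if a rod that starts on the reference is to stay on it.

\begin{assumption}\label{as:tip}
There are $T_1\ge T_0>2\ell/\min_ic_i$ and $\delta_0>0$ such that every time interval of length $T_1$ contains an interval of length $T_0$ on which, at $s=\ell$,
\begin{equation}\label{eq:tip}
|p^*_s\times(p^*_{tt}-ge_3)|\ge\delta_0,\qquad
|p^*_s\times(p^*_{tt}-ge_3-c_3^2p^*_{ss})|\ge\delta_0 .
\end{equation}
\end{assumption}

Put $\sigma=n^*_s(\ell,t)$ and $\kappa=u^*(\ell,t)\times e_3$.
At the tip we have $p^*_s=R^*e_3$, $p^*_{tt}-ge_3=R^*\sigma$ and $p^*_{ss}=R^*(\kappa+K^{-1}\sigma)$.
Hence \eqref{eq:tip} is a uniform version of
\begin{equation}\label{eq:tip2}
(\sigma_1,\sigma_2)\neq0,\qquad(\gamma_1\sigma_1-\kappa_1,\ \gamma_2\sigma_2-\kappa_2)\neq0 .
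\end{equation}

We measure the current and the initial errors by
\[
\cE(t)=\|p-p^*\|_{H^2}+\|p_t-p^*_t\|_{H^1}+\|R-R^*\|_{H^2}+\|w-w^*\|_{H^1},
\qquad
\cE_0=\cE(0)+\|(w-w^*)(\cdot,0)\|_{H^2}.
\]

\begin{problem}
Find a state feedback for $m_c$ under which \eqref{eq:lin}--\eqref{eq:bc} is well-posed and $\cE(t)\to0$ exponentially from every admissible initial state.
\end{problem}

\section{Inner-outer Loop Control Design}
\label{sec:control}
The outer loop generates a commanded rotation $R^c$, and the inner loop drives $R$ to $R^c$.
We fix a rate $\lambda>0$.

\noindent\textbf{Outer loop.}
Let $\tilde N=N-N^*$, $\tilde V=p_t-p^*_t$ and $\Delta=(R-R^*)e_3+(S-S^*)N^*$.
Then $p_s-p^*_s=S\tilde N+\Delta$, and
\begin{equation}\label{eq:err}
\tilde V_t=\tilde N_s,\qquad (S\tilde N+\Delta)_t=\tilde V_s,\qquad \tilde V(0,t)=\tilde N(\ell,t)=0 .
\end{equation}
We work one derivative higher.
Set $\rho(t)=\Delta_t(\ell,t)$ and
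\[
y=(a,b),\qquad a=R^T\tilde N_s,\qquad b=DR^T(\tilde V_s-\rho),\qquad f=A(S_t\tilde N+\Delta_t-\rho).
\]
Thus $a$ is the acceleration error in the body frame, $\tilde N=-\int_s^\ell Ra$, $\tilde N_t=RDb-f$ and $f(\ell,t)=0$.
Differentiating \eqref{eq:err} in $s$ gives
\begin{equation}\label{eq:y}
y_t=\cA_0y+\cM(u,w)y-\big(R^Tf_s,\ DR^T\rho'\big),
\end{equation}
where $\cA_0y=(Db_s,Da_s)$ on the domain $\{y\in H^1:a(0)=b(\ell)=0\}$, and
\[
\cM(u,w)y=\big(u\times Db-w\times a,\ D(u\times a-w\times D^{-1}b)\big).
\]

The controller carries three $\mathbb{R}^3$-valued wave equations with inputs $h_j$, started from zero:
\begin{equation}\label{eq:res}
\partial_tq_j=c_j\partial_sv_j,\qquad \partial_tv_j=c_j\partial_sq_j+h_j,\qquad q_j(0,t)=v_j(\ell,t)=0,\qquad j=1,2,3.
\end{equation}
With $\zeta_j=-c_j^{-1}\int_s^\ell q_j$ and $\chi(s)=(\ell-s)^2$, the command is
\begin{equation}\label{eq:cmd}
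R^c=R^*\exp(\eta^\wedge),\qquad \eta=\chi\int_0^s(\zeta_1+\zeta_2+\zeta_3).
\end{equation}
Write $v=v_1+v_2+v_3$.
Then $\eta_t=\chi\int_0^sv$ and $\eta_{tt}=\chi\sum_j(c_jq_j+\int_0^sh_j)$.
So the angular velocity $w^c$ of $R^c$ and its derivative $w^c_t$ are available without differentiating measurements in time.

Let $x=(y,(q_j,v_j)_j)\in L^2$.
Let $\cA$ be the skew-adjoint operator formed by $\cA_0$ and the differential part of \eqref{eq:res}, and let $B$ insert $h=(h_j)_j$ into the $v_j$ equations.
We use two laws for $h$.

The \emph{regulation law} is for static references.
Let $E=(R^c)^TR$ and define the matrices $L(n)$, $P$, $H$ by
\[
L(n)d=(e_3+K^{-1}n)\times d+(K^{-1}d)\times n,\qquad
P=\chi E^T\!\int_0^1e^{-\tau\eta^\wedge}d\tau,\qquad H=RKL(n)^TP .
\]
The law is
\begin{equation}\label{eq:reg}
h_j=-v_j-\frac{\cT}{1+\|y\|^2},\qquad
\cT=-H^TRa+\int_s^\ell\big[P^T(Db\times D^{-1}b)-H_s^TRa\big].
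\end{equation}
Note that $H^TRa=P^TL(n)Ka$.

The \emph{tracking law} is for general references.
Let $U(t,\tau)$ be the evolution operator of the linearization at $x=0$ of \eqref{eq:y}--\eqref{eq:cmd}, with $R=R^c$ and $h=0$.
With $\dagger$ denoting the adjoint, the law is
\begin{equation}\label{eq:trk}
h=-B^\dagger\Lambda(t)^{-1}x,\qquad
\Lambda(t)=\int_t^{t+T_1}e^{-4\lambda(\tau-t)}U(t,\tau)BB^\dagger U(t,\tau)^\dagger d\tau .
\end{equation}
We prove below that $\Lambda(t)$ is uniformly positive definite.

\noindent\textbf{Inner loop.}
Define $\xi$ and $\tilde w$ by $E_s=E\xi^\wedge$ and $E_t=E\tilde w^\wedge$.
Then $\tilde w=w-E^Tw^c$ and $\xi_t=\tilde w_s+\xi\times\tilde w$.
Since $E(0,t)=I$, the relative strain $\xi$ is a global linear coordinate for $E$.
We apply \eqref{eq:mc} with
\begin{equation}\label{eq:nu}
\nu=E^Tw^c_t-\tilde w\times w-3\lambda\tilde w+E^T\int_0^sE(\tilde w\times\xi_t-2\lambda^2\xi).
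\end{equation}
Put $\Xi=(\xi,\xi_t)$ and $\cD=\|x\|+\|\Xi\|_{H^1}$.

\noindent\textbf{Switching.}
Fix the static \emph{home pose} $R_h=\exp(\phi(s)e_1^\wedge)$, $N_h=g(\ell-s)e_3$, where $\phi$ is smooth, $\phi(0)=\phi'(\ell)=0$ and $\phi(\ell)=\pi/2$.
It has $\kappa=0$ and $\sigma_2\ne0$, so it satisfies \eqref{eq:tip2}.
Choose thresholds $\delta,\delta_1>0$.
If $\cD(0)\le\delta$, use the tracking law for all time.
Otherwise, proceed in three stages.

(a) Use the regulation law, with the home pose as reference, until the first time $T$ at which $\cD\le\delta_1$.

(b) Put $t_1=T+1+T_b$.
On the model, run the regulation to the home pose from the state $(p^*,-p^*_t,R^*,-w^*)(\cdot,t_1)$.
The constant $T_b$ is chosen so that every such run has $\cD\le\delta_1$ from time $T_b$ on.
Let $(p^b,R^b)(t)$ be the configuration of this run at time $t_1-t$, and command
\[
R^c=R_h\exp\big((1-\beta)\eta^\wedge+\beta\log(R_h^TR^b)\big)\ \text{ on }[T,T+1],
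\qquad R^c=R^b\ \text{ on }[T+1,t_1].
\]
Here $h=0$, and $\beta=\beta(t-T)$ is a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$.

(c) At $t_1$, reset \eqref{eq:res} to zero and use the tracking law from then on.

Both $R^c$ and $R^c_t$ are continuous across the switches.

\begin{theorem}\label{thm:reg}
Let Assumptions \ref{as:rod}--\ref{as:tip} hold with a static reference.
Use \eqref{eq:mc}, \eqref{eq:nu} and the regulation law, without switching.
Then every admissible initial state has a unique global solution.
For every $r_0>0$ there are $C,\omega>0$ such that $\cE_0\le r_0$ implies
\[
\cE(t)+\|m_c-m_c^*\|_{H^1}\le Ce^{-\omega t}\cE_0,\qquad t\ge0 .
\]
\end{theorem}

\begin{theorem}\label{thm:track}
Let Assumptions \ref{as:rod}--\ref{as:tip} hold and let $\lambda>0$.
There are $\delta,\delta_1,T_b$, independent of the initial state, for which the switching controller has the following properties.
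Every admissible initial state has a unique global solution, with at most two switches.
For every $r_0>0$ there is $C$ such that $\cE_0\le r_0$ implies
\begin{equation}\label{eq:main}
\cE(t)+\|m_c-m_c^*\|_{H^1}\le Ce^{-\lambda t}\cE_0,\qquad t\ge0 .
\end{equation}
\end{theorem}

The proofs rest on three lemmas.
The first settles the inner loop and local well-posedness, the second handles high frequencies, and the third excludes undamped motions.

\begin{lemma}\label{lem:wp}
Under \eqref{eq:mc} and \eqref{eq:nu},
\begin{equation}\label{eq:xi}
\xi_{tt}+3\lambda\xi_t+2\lambda^2\xi=0,\qquad
\|\Xi(t)\|_{H^1}\le Ce^{-\lambda(t-\tau)}\|\Xi(\tau)\|_{H^1}\quad(t\ge\tau).
\end{equation}
With the command \eqref{eq:cmd} and $h\in C(L^2)$, solutions of the rod correspond one-to-one to mild solutions of
\begin{equation}\label{eq:x}
x_t=\cA x+F(t,x,\Xi)+Bh .
\end{equation}
The map $F$ takes values in $L^2$, is continuous, and vanishes at $(x,\Xi)=0$.
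It is smooth in $(x,\Xi)\in L^2\times H^1$, with derivatives bounded on bounded sets uniformly in $t$.
On bounded sets,
\begin{equation}\label{eq:equiv}
\cD(0)\le C\cE_0,\qquad \cE+\|m_c-m^*_c\|_{H^1}\le C(\cD+\|h\|).
\end{equation}
\end{lemma}

\begin{proof}
We have $w_t=\tilde w_t-\tilde w\times w+E^Tw^c_t$.
So $w_t=\nu$ is equivalent to
\[
(E\tilde w)_t=-3\lambda E\tilde w+\int_0^sE(\tilde w\times\xi_t-2\lambda^2\xi).
\]
Since $E\tilde w=\int_0^sE\xi_t$, this is equivalent to the equation in \eqref{eq:xi}, whose characteristic roots are $-\lambda$ and $-2\lambda$.

Next, fix any $R\in C(H^2)\cap C^1(H^1)$ with $R(\ell,\cdot)$ piecewise $C^2$.
Given $y\in C(L^2)$, put $\tilde N=-\int_s^\ell Ra$ and $\tilde V=\int_0^s(RD^{-1}b+\rho)$.
Mild and weak solutions of \eqref{eq:y} coincide.
Testing with $(R^T\varphi,0)$, where $\varphi\in H^1$ and $\varphi(0)=0$, gives $\tilde N_t=RDb-f$.
Testing with $(0,D^{-1}R^T\varphi)$, where $\varphi(\ell)=0$, gives $\tilde V_t=Ra$.
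These steps are reversible, so \eqref{eq:y} is equivalent to \eqref{eq:err}.
The position is recovered as $p=p^*+\int_0^s(S\tilde N+\Delta)$, and it has the regularity required of a solution.

Finally, $\eta\in H^2$ and $\eta_t\in H^1$ are bounded linear functions of $x$, and $\eta_{tt}\in L^2$ is one of $(x,h)$.
The solution $E\in H^2$ of $E_s=E\xi^\wedge$ and $\tilde w\in H^2$ depend smoothly on $\Xi$.
So do $\rho$ and $\rho'$, because $R(\ell,t)=(R^*E)(\ell,t)$ and \eqref{eq:xi} holds.
As $H^1$ is an algebra embedded in $L^\infty$, the functions $u,w,f\in H^1$ depend smoothly on $(x,\Xi)$.
This proves the claims on $F$.
In the same way, $(p,p_t,R,w,m_c)$ is Lipschitz on bounded sets as a function of $(x,\Xi,h)$, and equals the reference at zero.
The initial value of $(x,\Xi)$ is likewise Lipschitz in the admissible initial state.
This gives \eqref{eq:equiv}.
\end{proof}

Let $\cI$ be a compact time interval and $Q=(0,\ell)\times\cI$.
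We use two standard facts about mild solutions with $x_t-\cA x\in L^2(Q)$.
First, each Riemann variable $r=a_i\pm b_i$ or $r=q_j\pm v_j$ satisfies $(\partial_t\mp c\partial_s)r\in L^2(Q)$ with its own speed $c$.
Integration along characteristics gives $x\in C([0,\ell];L^2(\cI))$, and the traces satisfy the boundary conditions.
Second, we use the div-curl lemma \cite{tartar} in the following form.
Suppose that $r^k\rightharpoonup r$ and $\bar r^k\rightharpoonup\bar r$ in $L^2(Q)$, and that $(\partial_t-c\partial_s)r^k$ and $(\partial_t-\bar c\partial_s)\bar r^k$ are bounded in $L^2(Q)$ for real numbers $c\ne\bar c$.
Then $r^k\bar r^k\to r\bar r$ in distributions.
The products are bounded in $L^1$, so they may be tested against any continuous function that vanishes on $\partial Q$.

Call a sequence \emph{negligible} if it is the sum of a sequence tending to zero in $L^2(Q)$ and a sequence whose values at all times lie in one compact subset of $L^2(0,\ell)$.
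Bounded subsets of $W^{1,1}$ are precompact in $L^2$.

\begin{lemma}\label{lem:hf}
Let $|\cI|>2\ell/\min_ic_i$.
Let $x^k$ be a bounded sequence in $C(\cI;L^2)$ of mild solutions of $x_t=\cA x+\mathsf{M}x+G^k$, where $G^k$ is negligible and the matrix $\mathsf M$ is continuous on $\overline Q$.
Suppose that the $(q_j,v_j)$ component of $\mathsf Mx$ is $(0,\Gamma a)$ for each $j$, and that $\Gamma$ is injective on each eigenspace of $K$ at every point of a strip $(\ell-\epsilon,\ell)\times\cI$.
If $x^k(t)\rightharpoonup0$ for every $t$ and $v^k_j\to0$ in $L^2(Q)$ for each $j$, then $\inf_{k,t}\|x^k(t)\|=0$.
\end{lemma}

\begin{proof}
Weak convergence is uniform on compact sets.
By dominated convergence,
\begin{equation}\label{eq:negl}
\iint_Q(\varphi x^k)\cdot G^k\to0\quad\text{for every bounded matrix function }\varphi .
\end{equation}
The div-curl lemma gives $|q^k_j|^2-|v^k_j|^2=(q^k_j+v^k_j)\cdot(q^k_j-v^k_j)\to0$ in distributions.
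Hence $q^k_j\to0$ in $L^2_{\rm loc}$.

Fix $j$ and a sign.
Let $\partial=\partial_t\mp c_j\partial_s$, and let $r^k$ be the projection of $a^k\pm b^k$ onto $\ker(D-c_jI)$.
Then $\partial r^k$ is bounded in $L^2(Q)$, and $\partial(q^k_j\pm v^k_j)\mp\Gamma a^k$ is negligible.
For a smooth matrix $\varphi$ with compact support in the interior of $Q$,
\[
\iint(\varphi r^k)\cdot\Gamma a^k=\mp\iint\partial(\varphi r^k)\cdot(q^k_j\pm v^k_j)+o(1)\to0 .
\]
The vector $2a^k-r^k$ is a sum of Riemann variables whose signed speeds differ from that of $r^k$.
The div-curl lemma therefore gives $\iint(\varphi r^k)\cdot\Gamma r^k\to0$.
By uniform approximation we may take $\varphi=\varphi_0\Gamma$ with a scalar cutoff $\varphi_0\ge0$.
Injectivity shows that $r^k\to0$ in $L^2_{\rm loc}$ of the open strip.
Hence the same holds for $x^k$.

After passing to a subsequence, $x^k(s_0,\cdot)\to0$ in $L^2(\cI')$ for some $s_0$ and some interval $\cI'\subset\cI$ longer than $2\ell/\min_ic_i$.
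Obtain $\cI_s$ from $\cI'$ by removing a length $|s-s_0|/\min_ic_i$ at each end.
Let $\Sigma_k(s)$ be the sum of $c\int_{\cI_s}|r|^2dt$ over all Riemann variables of $x^k$.
Integrate $(\partial_t\mp c\partial_s)|r|^2$ over the trapezoid between $s_0$ and $s$.
The slanted sides contribute with a favorable sign, so
\[
\Sigma_k(s)\le\Sigma_k(s_0)+C\Big|\int_{s_0}^s\Sigma_k\Big|+\epsilon_k(s).
\]
By \eqref{eq:negl}, the terms $\epsilon_k(s)$ are uniformly bounded and tend to zero for each $s$.
Gronwall's inequality gives $\int_0^\ell\Sigma_k\to0$.
All the $\cI_s$ contain a common interval of positive length, and the claim follows.
\end{proof}

To check injectivity, note that the first two components of $L(n)d$ are, up to order and sign,
\begin{equation}\label{eq:L}
(1+\gamma_in_3)d_i+\gamma_in_id_3,\qquad i=1,2 .
\end{equation}
By Assumption~\ref{as:rod}, each eigenspace of $K$ equals $\mathbb{R}e_3$ or lies in $e_3^\perp$.
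Therefore
\begin{equation}\label{eq:inj}
L(n)\text{ is injective on each eigenspace of }K\text{ if }|n|\text{ is small and }(n_1,n_2)\neq0 .
\end{equation}

\begin{lemma}\label{lem:uc}
Let the assumptions of Theorem~\ref{thm:reg} hold, and let $\alpha\ge0$.
Let a rotation field $R\in H^2$ and a matrix field $P\in H^2$ be independent of time.
Suppose that $R(\ell)=R^*(\ell)$, $u(\ell)=u^*(\ell)$, and $P(s)$ is invertible for $s<\ell$ close to $\ell$.
Let $y$ be a mild solution of $y_t=\cA_0y+\cM(u,0)y$ for $t\in\mathbb{R}$, and put
\[
\hat N=-\int_s^\ell Ra,\qquad d=R^T\hat N,\qquad n^0=R^TN^*,\qquad n=n^0+\alpha d .
\]
Let $\cT_\alpha$ be the expression $\cT$ in \eqref{eq:reg}, formed with this $n$ and with the cross product multiplied by $\alpha$.
If $\cT_\alpha$ is independent of time, then $y=0$.
\end{lemma}

\begin{proof}
The norm $\|y(t)\|$ is constant, $d_t=Db$, and $\hat N_{ss}=S\hat N_{tt}$.
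Since $H\in H^1_{\rm loc}$ as a function of $(s,t)$, we have in distributions
\[
-\partial_s\cT_\alpha=H^T\hat N_{ss}+\alpha P^T(Db\times D^{-1}b)
=P^T\big[L(n)d_{tt}-\alpha(K^{-1}d_t)\times d_t\big].
\]
For $i=1,2$, define
\begin{equation}\label{eq:theta}
\theta_i=(1+\gamma_in_3)d_i+\gamma_in^0_id_3 .
\end{equation}
Then $\theta_{i,t}=(1+\gamma_in_3)d_{i,t}+\gamma_in_id_{3,t}$.
By \eqref{eq:L}, the hypothesis yields
\begin{equation}\label{eq:ode}
\partial_t\big(\theta_{i,tt}-3\alpha\gamma_id_{i,t}d_{3,t}\big)=0 .
\end{equation}
This holds as an equation in $t$ for every $s$ near $\ell$, because $d\in C([0,\ell];H^1_{\rm loc}(\mathbb{R}))$.

Put $z=s-\ell$ and $\psi=a(\ell,\cdot)$.
On any compact interval $\cI$, as $z\to0$,
\begin{equation}\label{eq:exp}
d=z\psi+o(z)\ \text{ in }L^2(\cI),\qquad d\to0\ \text{ in }H^1(\cI),\qquad n^0=z\sigma+O(z^2).
\end{equation}
Moreover, $R(\ell)\psi$ is the time derivative of the bounded function $\int_0^\ell RD^{-1}b$.
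So any component of $\psi$ that is a polynomial in $t$ vanishes.

\emph{Step 1: the shear components.}
By \eqref{eq:theta} and \eqref{eq:exp}, $\theta_i=z\psi_i+o(z)$ in $L^2(\cI)$ and
$\|d_i\|_{H^1(\cI)}\le C\|\theta_i\|_{H^1(\cI)}+o(z)$.
Integrating \eqref{eq:ode} gives a polynomial $\pi_s$ in $t$, of degree at most two, with
\[
\|\theta_i-\pi_s\|_{H^1(\cI)}\le C\|d_{i,t}\|_{L^2(\cI)}\|d_{3,t}\|_{L^2(\cI)}
=o\big(\|\theta_i\|_{H^1(\cI)}+|z|\big).
\]
The $H^1$ and $L^2$ norms are equivalent on such polynomials.
Absorbing the small term, we get $\|\theta_i\|_{H^1(\cI)}=O(z)$, and hence $\pi_s/z\to\psi_i$.
As $\cI$ is arbitrary, $\psi_i$ is a polynomial on $\mathbb{R}$.
Thus $\psi_1=\psi_2=0$, and
\begin{equation}\label{eq:shear}
d_i=o(z)\ \text{ in }H^1(\cI),\qquad n_i=z\sigma_i+o(z)\ \text{ uniformly on }\cI,\qquad i=1,2 .
\end{equation}
By \eqref{eq:tip2} and \eqref{eq:inj}, the matrix $\Gamma=P^TL(n)K$ satisfies the injectivity hypothesis of Lemma~\ref{lem:hf}.

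\emph{Step 2: one more derivative.}
Suppose that $y(0)$ is not in the domain of $\cA_0$.
Then $k\|y(1/k)-y(0)\|\to\infty$.
The solutions
\[
y^k=\frac{y(\cdot+1/k)-y}{\|y(1/k)-y(0)\|}
\]
have norm one.
Testing against the domain of $\cA_0$ shows that $y^k(t)\rightharpoonup0$.
The corresponding functions $d^k(t)$ are therefore bounded and tend to zero in $L^\infty$ for each $t$.
Divide the identity $\cT_\alpha(t+1/k)-\cT_\alpha(t)=0$ by $\|y(1/k)-y(0)\|$.
It expresses $\Gamma a^k$ as the sum of two terms.
The first has $L^2$ norm at most $C\|d^k(t)\|_{L^\infty}$.
The second is bounded in $W^{1,1}$, because the integrand of $\cT_\alpha$ is a continuous polynomial of degree two in $y\in L^2$ with values in $L^1$.
Thus $\Gamma a^k$ is negligible.
Lemma~\ref{lem:hf}, applied to $x^k=(y^k,0)$, contradicts $\|y^k\|=1$.

Consequently $y_t$ is also a mild solution.
Applying \eqref{eq:exp} to it gives $\|d_t\|_{L^2(\cI)}=O(z)$.
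With \eqref{eq:shear}, both $d_{i,t}d_{3,t}$ and $n_3d_i$ are $o(z^2)$ in $L^1(\cI)$.

\emph{Step 3: the axial component.}
After testing in time, $\hat N$ is $C^2$ in $s$, and $\hat N_{ss}=S\hat N_{tt}$ vanishes at $s=\ell$.
Since $R$ is $C^1$, we obtain
\[
d=z\psi-z^2u^*(\ell)\times\psi+o(z^2),\qquad
\theta_i=z^2(\gamma_i\sigma_i-\kappa_i)\psi_3+o(z^2)
\]
as distributions in $t$.
Divide \eqref{eq:ode} by $z^2$ and let $z\to0$.
This gives $(\gamma_i\sigma_i-\kappa_i)\psi_3'''=0$ for $i=1,2$.
By \eqref{eq:tip2}, $\psi_3$ is a polynomial, so it vanishes.
Now $y(\ell,\cdot)=0$, and the sidewise estimate in the proof of Lemma~\ref{lem:hf} gives $y=0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:reg}.}
The law \eqref{eq:reg} is Lipschitz on bounded sets as a map $(x,\Xi)\mapsto h\in L^2$, and it vanishes at $x=0$.
So \eqref{eq:x} has a unique maximal mild solution, which is global if it stays bounded.
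By \eqref{eq:equiv}, it suffices to prove $\cD(t)\le Ce^{-\omega t}\cD(0)$ on bounded sets of initial states.

(1) \emph{Passivity and boundedness.}
For a static reference, $S_t\tilde N+\Delta_t=RL(n)^Tw$ and $w=P\int_0^sv+\tilde w$.
Hence $f=H\int_0^sv+RKL(n)^T\tilde w-A\rho$.
From \eqref{eq:y},
\[
\frac{d}{dt}\frac{\|y\|^2}{2}=\int_0^\ell\big[w\cdot(Db\times D^{-1}b)-Ra\cdot f_s-RDb\cdot\rho'\big]ds .
\]
By Fubini's theorem, the terms containing $v$ add up to $\langle v,\cT\rangle$.
We have $\|n\|_{L^\infty}\le C(1+\|y\|)$ and $\|n_s\|\le C(1+\|u\|)(1+\|y\|)$.
So the other terms are bounded by
\[
C\big(\|\tilde w\|_{H^1}+|\rho|+|\rho'|\big)(1+\|u\|)(1+\|y\|^2).
\]
Also $\|u\|\le\|u^*\|+\|\eta_s\|+\|\xi\|$.
Consider the Lyapunov functional
\[
W=\tfrac12\log(1+\|y\|^2)+\tfrac12\sum_j\big(\|q_j\|^2+\|v_j\|^2\big).
\]
The terms in $\cT$ cancel in its derivative.
By \eqref{eq:xi},
\begin{equation}\label{eq:W}
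W'\le-\sum_j\|v_j\|^2+Ce^{-\lambda t}(1+W),\qquad\text{and}\qquad W'=-\sum_j\|v_j\|^2\ \text{ if }\Xi=0 .
\end{equation}
Thus solutions are global and bounded, uniformly for $\cE_0\le r_0$.

(2) \emph{Outer loop.}
Let $\Xi=0$ and $W_0>0$.
We claim that there is an integer $k$ such that $W(2k)\le(1-\frac1{2k})W(0)$ for every solution of \eqref{eq:x} with $W(0)\le W_0$.
Since $W$ is comparable to $\|x\|^2$ on its sublevel sets, this gives exponential decay, uniformly on bounded sets.

Suppose the claim fails.
After a time shift we obtain solutions $x^k$ on $[-k,k]$ and numbers $0<\alpha_k^2\le W_0$ with
\[
\tfrac12\alpha_k^2\le W\le\alpha_k^2,\qquad \int_{-k}^k\sum_j\|v^k_j\|^2dt\le\frac{\alpha_k^2}{2k}.
\]
The norms of $\hat x^k=x^k/\alpha_k$ are bounded above and away from zero, and $\hat x^k_t-\cA\hat x^k$ is bounded in $L^\infty(L^2)$.
Along a subsequence, $\alpha_k\to\alpha\ge0$ and $\hat x^k(t)\rightharpoonup\hat x(t)$, locally uniformly in $t\in\mathbb{R}$.
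We have $\hat v_j=0$, so $\hat q_j$ is independent of time.

Primitives in $s$ converge locally uniformly in $(s,t)$.
Hence so do $R^k$, $u^k$, $P^k$, $P^k_s$ and $n^k$.
Their limits have the form required in Lemma~\ref{lem:uc}, because $\chi(\ell)=\chi'(\ell)=0$.
Furthermore, $w^k/\alpha_k$ and $f^k/\alpha_k$ tend to zero in $L^2(H^1)$.
It follows that $\hat y_t=\cA_0\hat y+\cM(u,0)\hat y$.
It also follows that, along a subsequence, $(1+\|y^k\|^2)^{-1}$ tends locally uniformly to a constant $\mu>0$.

We next show that $\cT^k/\alpha_k\to\cT_\alpha$ in distributions, where $\cT_\alpha$ is formed from $\hat y$.
Every term is linear in $\hat y^k$ with a locally uniformly convergent coefficient, except for
\[
\alpha_k\int_s^\ell(P^k)^T\big[D\hat b^k\times D^{-1}\hat b^k-K^{-1}\hat a^k\times K\hat a^k\big].
\]
The second product comes from the part $\alpha_k\hat a^k$ of $n^k_s$ in $H_s$.
Both cross products contain only products of components $i,j$ with $c_i\neq c_j$.
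A test function $\varphi$ produces the weight $P^k\int_0^s\varphi$, whose uniform limit vanishes at $s=0$ and $s=\ell$.
So the div-curl lemma gives the asserted limit.

The limit of the $v_j$ equation is $c_j\partial_s\hat q_j=\mu\cT_\alpha$.
Hence $\cT_\alpha$ is independent of time, and Lemma~\ref{lem:uc} gives $\hat y=0$.
Then $\cT_\alpha=0$, and $(\hat q_j,0)$ is a stationary solution of \eqref{eq:res} with zero input.
The boundary condition forces $\hat q_j=0$.
Thus $\hat x=0$, $R=R^*$, $P=\chi I$ and $n=n^*$.

On any compact interval, $h^k_j/\alpha_k$ now differs from $\mu\chi L(n^*)K\hat a^k$ by a negligible sequence, since the integral in $\cT^k/\alpha_k$ is bounded in $W^{1,1}$.
By \eqref{eq:tip2} and \eqref{eq:inj}, Lemma~\ref{lem:hf} applies to $\hat x^k$.
It contradicts the lower bound on $\|\hat x^k\|$, which proves the claim.

(3) \emph{Both loops.}
By (1), all trajectories with $\cE_0\le r_0$ stay in one ball.
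By (2), the flow with $\Xi=0$ halves the norm of every point of that ball in a fixed time $T_2$.
Comparing the two flows by Gronwall's inequality gives
\[
\|x(t+T_2)\|\le\tfrac12\|x(t)\|+C\|\Xi(t)\|_{H^1},\qquad \sup_{[t,t+T_2]}\cD\le C\cD(t).
\]
Together with \eqref{eq:xi}, this proves the theorem.
\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:track}.}
We show that $\Lambda$ is uniformly positive, deduce local tracking, and then verify that stages (a) and (b) reach the local basin.

(1) \emph{Positivity of $\Lambda$.}
In this step $R,u,w,n,A,S$ refer to the reference.
Let $F_1(t)=\partial_xF(t,0,0)$.
Its $(q_j,v_j)$ components vanish, and its $y$ component is
\[
\cM(u,w)y-(R^Tf_s,0),\qquad f=A\big(S_t\tilde N+(RL(n)^T\eta)_t\big).
\]
This is the sum of a smooth matrix times $y$, the term $(-\chi KL(n)^Tv,0)$, and terms containing a primitive in $s$.
The adjoints of the last terms map $L^2$ boundedly into $H^1$.
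So, for bounded sequences, the adjoint equation
\begin{equation}\label{eq:adj}
\bar x_t=\cA\bar x-F_1(t)^\dagger\bar x
\end{equation}
has the form in Lemma~\ref{lem:hf} with $\Gamma=\chi L(n)K$.
Its solutions are $\tau\mapsto U(t,\tau)^\dagger\bar x(t)$, and their norms change by a bounded factor over a time $T_1$.
It therefore suffices to prove
\begin{equation}\label{eq:obs}
\max_{\cI}\|\bar x\|^2\le C\int_{\cI}\|B^\dagger\bar x\|^2dt ,
\end{equation}
uniformly over the intervals $\cI$ of length $T_0$ on which \eqref{eq:tip} holds.

If \eqref{eq:obs} fails, shift the offending intervals to a fixed $\cI$.
We obtain solutions with $\max\|\bar x^k\|=1$ and $\bar v^k_j\to0$ in $L^2(Q)$.
Along a subsequence, the shifted references converge with all derivatives to a reference satisfying \eqref{eq:tip} on $\cI$.
Also $\bar x^k(t)\rightharpoonup\bar x(t)$, where $\bar x$ solves the limiting equation \eqref{eq:adj} and $B^\dagger\bar x=0$.
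If $\bar x=0$, then \eqref{eq:inj} and Lemma~\ref{lem:hf} give a contradiction.
It remains to prove $\bar x=0$.

Put $X=R\bar a$, $Y=RD\bar b$ and $\Theta=S_tA$, so that $\langle\bar y,y\rangle=\int_0^\ell(X\cdot\tilde N_s+Y\cdot\tilde V_s)$.
The $\bar y$ component of \eqref{eq:adj} is
\begin{equation}\label{eq:XY}
Y_t=AX_s,\qquad X_t=Y_s+\Theta X-\int_0^s\Theta_sX,\qquad X(0,t)=Y(\ell,t)=0 .
\end{equation}
In particular, $Y_{ss}=SY_{tt}$.

Every smooth $\eta$ with compact support in the interior of $Q$ is generated by an input $h$: take $\zeta_1=(\eta/\chi)_s$ and $\zeta_2=\zeta_3=0$.
Let $x$ be the resulting solution of the linearized system, starting from zero.
Since $B^\dagger\bar x=0$, we have $\langle\bar x,x\rangle=0$ throughout.
At the final time $q_j=v_j=0$, so $\langle\bar y,y\rangle=0$ there.
Integrating $\frac{d}{dt}\langle\bar y,y\rangle$ gives $\iint X\cdot\big(A(RL(n)^T\eta)_t\big)_s=0$, that is,
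\begin{equation}\label{eq:unobs}
L(n)R^TY_{tt}=0 .
\end{equation}

From $Y\in C([0,\ell];L^2(\cI))$ and $Y_{ss}=SY_{tt}$ we get $Y\in C^2([0,\ell];H^{-2}_{\rm loc})$, with $Y=Y_{ss}=0$ at $s=\ell$.
Let $Y_1=Y_s(\ell,\cdot)$, $\psi=R(\ell,\cdot)^TY_1''$ and $z=s-\ell$.
Then, in $H^{-4}_{\rm loc}$,
\[
R^TY_{tt}=z\psi-z^2u(\ell,\cdot)\times\psi+o(z^2).
\]
Insert this into \eqref{eq:unobs} and use \eqref{eq:L}.
The order $z$ gives $\psi_1=\psi_2=0$.
The order $z^2$ gives $(\gamma_i\sigma_i-\kappa_i)\psi_3=0$ for $i=1,2$.
By \eqref{eq:tip2}, $\psi=0$, so $Y_1$ is affine in $t$.

Now $Y$ and $zY_1$ both solve $Y_{ss}=SY_{tt}$, with the same Cauchy data at $s=\ell$.
This system is symmetric hyperbolic in the $s$ direction, with smooth coefficients and slopes $|dt/ds|\le1/\min_ic_i$.
Uniqueness for distributional solutions gives $Y=zY_1$ on $[0,\ell]\times\cI'$, for an interval $\cI'$ around the midpoint of $\cI$.
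There $Y_{tt}=0$ and $X=\int_0^sSY_t$, so
\[
X_t=\int_0^sS_tY_t=\int_0^s\Theta X_s=\Theta X-\int_0^s\Theta_sX .
\]
Comparison with \eqref{eq:XY} gives $Y_s=0$, and hence $X=Y=0$ on $\cI'$.
The $\bar y$ equation is closed, so $\bar y=0$ on $\cI$.
Then $(\bar q_j,0)$ solves \eqref{eq:res} with zero input, so $\bar q_j=0$.
This proves \eqref{eq:obs}, and therefore $C^{-1}\le\Lambda(t)\le C$.

(2) \emph{Local tracking.}
The gain in \eqref{eq:trk} is bounded and strongly continuous in $t$, so \eqref{eq:x} is locally well-posed.
Put $\cV=\langle\Lambda^{-1}x,x\rangle$ and $G=F(t,x,\Xi)-F_1(t)x$.
To differentiate $\cV$, set $\check x=U(0,t)x$, $\check B=U(0,t)B$ and $\check\Lambda=U(0,t)\Lambda U(0,t)^\dagger$.
Then $\cV=\langle\check\Lambda^{-1}\check x,\check x\rangle$, both $\check x$ and $\check\Lambda$ are strongly $C^1$, and
\[
\check x'=-\check B\check B^\dagger\check\Lambda^{-1}\check x+U(0,t)G,\qquad
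\check\Lambda'\ge4\lambda\check\Lambda-\check B\check B^\dagger .
\]
Hence $\cV'\le-4\lambda\cV+2\langle\Lambda^{-1}x,G\rangle$.
For $\cD\le1$, Lemma~\ref{lem:wp} gives $\|G\|\le C(\|x\|^2+\|\Xi\|_{H^1})$.
As long as $\cD$ is small enough, it follows that
\[
\cV'\le-3\lambda\cV+C\|\Xi\|_{H^1}^2 .
\]
By \eqref{eq:xi} and a continuity argument, there is $\delta>0$ such that, for every starting time $\tau$,
\begin{equation}\label{eq:local}
\cD(\tau)\le\delta\quad\Longrightarrow\quad\cD(t)\le Ce^{-\lambda(t-\tau)}\cD(\tau)\ \text{ for all }t\ge\tau .
\end{equation}

(3) \emph{Reaching the basin.}
The initial states of the model runs in stage (b) are admissible and form a bounded set.
By the proof of Theorem~\ref{thm:reg}, these runs converge exponentially, uniformly in $t_1$.
So $T_b$ exists for every $\delta_1$, the logarithm in stage (b) is defined for small $\delta_1$, and $\int\|w^b\|_{H^1}dt\le C$.
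In this step, constants do not depend on $\delta_1\le1$, on $T_b$, or on the initial state.

Write \eqref{eq:y}, with the home pose as reference, as
\[
y_t=\cA_0y+\mathcal{P}[R]y+\mathcal{G}[R],\qquad
\mathcal{P}[R]y=\cM(u,w)y-\big(R^T(AS_t\tilde N)_s,0\big).
\]
The bounded operator $\mathcal P[R]$ and the function $\mathcal G[R]\in L^2$ are Lipschitz on bounded sets for the norm $\|R\|_{H^2}+\|R_t\|_{H^1}+|R_{tt}(\ell)|$.
On such sets $\langle\mathcal P[R]y,y\rangle\le C\|w\|_{H^1}\|y\|^2$.
Also $\mathcal G[R_h]=0$.

During stage (b), $R=R^cE$ is determined by the data at time $T$.
The equation for $y$ is then linear and has a unique solution.
Since \eqref{eq:lin} is time-reversible, $(p^b,R^b)$ yields a solution $y^b$ of the same equation with $R^b$ in place of $R$.

On $[T,T+1]$, $R$ is within $C\delta_1$ of $R_h$ in the norm above.
Hence $\|y(T+1)\|+\|y^b(T+1)\|\le C\delta_1$.
On $[T+1,t_1]$, $R$ is within $C\delta_1e^{-\lambda(t-T)}$ of $R^b$, by \eqref{eq:xi}.
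Thus $\int_{T+1}^{t_1}\|w\|_{H^1}dt\le C$.
Since $y^b$ is bounded,
\[
\frac{d}{dt}\|y-y^b\|^2\le C\|w\|_{H^1}\|y-y^b\|^2+C\delta_1e^{-\lambda(t-T)}\|y-y^b\| .
\]
Gronwall's inequality gives $\|(y-y^b)(t_1)\|\le C\delta_1$.
At time $t_1$, the position, rotation and velocities of $(p^b,R^b)$ are those of the reference.
So stage (c) starts with $\cD(t_1)\le C\delta_1$.
We fix $\delta_1$ with $C\delta_1\le\delta$, and \eqref{eq:local} applies from $t_1$ on.

(4) \emph{The estimate.}
Let $\cE_0\le r_0$.
If $\cD(0)\le\delta$, then \eqref{eq:main} follows from \eqref{eq:local} and \eqref{eq:equiv}.
Otherwise $\cE_0\ge\delta/C$.
By the proof of Theorem~\ref{thm:reg} and by step (3), both $t_1$ and the left side of \eqref{eq:main} on $[0,t_1]$ are bounded in terms of $r_0$.
Then \eqref{eq:main} follows from \eqref{eq:local} after enlarging $C$.
\hfill$\blacksquare$

\begin{remark}
The controller commutes with reflection in the plane spanned by $e_2,e_3$.
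If $\bar u$, the reference and the initial state are planar, uniqueness keeps the motion planar.
Under Assumptions \ref{as:rod}--\ref{as:tip}, the estimates \eqref{eq:xi} and \eqref{eq:main} then give exponential decay of all six error norms in \cite[Theorem~1]{source}, with $R^c$ as the desired rotation.
They also give uniform convergence of the strains, the velocities and $m_c-m_c^*$.
\end{remark}

\section{Examples}
\label{sec:examples}
We illustrate the assumptions analytically.
Assumption~\ref{as:rod} is in force.

\textit{Static shapes.}
Every smooth $R^*(s)$ with $R^*(0)=I$ gives a feasible reference, with $N^*=g(\ell-s)e_3$ and $p^*=\int_0^s(R^*e_3+S^*N^*)$.
Here $\sigma=-gR^*(\ell)^Te_3$.
Condition \eqref{eq:tip2} asks that the tip not be vertical and that its bending curvature avoid a single value.
Theorem~\ref{thm:reg} therefore covers a $C^1$-open and dense set of smooth static shapes.

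\textit{Fast whirling.}
Let $c_1=c_2$, let $R_0$ be a static shape satisfying \eqref{eq:tip2}, and let $Z(t)=\exp(\Omega te_3^\wedge)$.
The motion $R^*=ZR_0Z^T$, $p^*=Zp_0$ is feasible if
\[
N_0'+ge_3+\Omega^2(I-e_3e_3^T)p_0=0,\qquad N_0=R_0K(R_0^Tp_0'-e_3),\qquad p_0(0)=N_0(\ell)=0 .
\]
This linear boundary value problem is uniquely solvable at $\Omega=0$, so its solution is meromorphic in $\Omega$.
At $t=0$, the two cross products in \eqref{eq:tip} are meromorphic in $\Omega$ and nonzero at $\Omega=0$.
Their lengths do not depend on time.
Theorem~\ref{thm:track} thus applies for every $\Omega$ outside a discrete set, which includes arbitrarily fast 3D motions.

\textit{The vertical pose.}
The static shape $R^*=I$ is feasible but violates \eqref{eq:tip}.
No controller achieves our estimate for it.

\begin{proposition}
Let the reference be the static shape $R^*=I$.
There are no $C,\omega,r_0>0$ such that every admissible state with $\cE_0\le r_0$ admits an input and a solution with $\cE(t)\le Ce^{-\omega t}\cE_0$ for all $t\ge0$.
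\end{proposition}

\begin{proof}
Let $\tilde p=p-p^*$.
Since $p^*_s$ is parallel to $e_3$, we have $\tilde N_3=c_3^2\tilde p_{3,s}+\Psi$, where
\[
\Psi=(A-K)e_3\cdot\tilde p_s+p^*_{3,s}\sum_{i=1}^2(c_i^2-c_3^2)R_{3i}^2+\frac{c_3^2}{2}|Re_3-e_3|^2 .
\]
Every term is quadratic in the errors, so $\|\Psi_t\|\le C\cE^2$ for $\cE\le1$.
By \eqref{eq:err},
\[
\frac{d}{dt}\int_0^\ell\big(c_3^2\tilde V_3^2+\tilde N_3^2\big)ds=2\int_0^\ell\tilde N_3\Psi_t\,ds=O(\cE^3).
\]
Start from $p=p^*$, $R=I$, $w=0$ and $p_t=\epsilon se_3$, so that $\cE_0=O(\epsilon)$.
If the estimate held, integration over $t\ge0$ would give $\epsilon^2\le C\epsilon^3$.
This is false for small $\epsilon$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We designed an inner-outer loop controller for a 3D Cosserat rod actuated by distributed moments.
Under gravity and with distinct axial and shear stiffnesses, it tracks every smooth feasible reference with bounded derivatives that satisfies the tip condition.
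The closed loop is globally well-posed for all admissible initial states, and the convergence rate can be prescribed.
The vertical pose shows that some nondegeneracy is needed, although we do not claim that \eqref{eq:tip} is the weakest possible condition.
The case of equal axial and shear stiffness and the realization of $m_c$ by finitely many actuators are not treated here.

\end{document}
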